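# Minimax Online Selective Classification Under Abstention-Only Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A selective classifier may pass a hard input to a human or a stronger model, and often the true label is observed only on the inputs it passes on. Gangrade, Kag, Cutkosky, and Saligrama (2021) formalized this setting. Over $T$ rounds, a learner should make few mistakes while abstaining at most $R$ more times than the best error-free classifier in a class of size $N$. Against adaptive adversaries, their bounds are either polynomial in $N$ or suboptimal in $T$, and they left the optimal dependence on $N$ open. We determine it up to universal constants. For all $N\ge2$ and $1\le R\le T/16$, the minimax expected number of mistakes is

$$\Theta\!\left(\min\left\{T,\ \frac TR\left(1+\frac{\ln N}{\ln\big(2+\min\{T/R,\ R/\ln N\}\big)}\right)\right\}\right),$$

for both adaptive and i.i.d. adversaries. The algorithm has parallels with two ideas in online conformal abstention: converting a regret guarantee into a risk guarantee through the always-abstaining policy, and sharing feedback among classifiers that act alike. We also obtain the optimal balanced rate $O(\sqrt{dT})$ for classes of Littlestone dimension $d$, and guarantees against comparators that make mistakes.

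## 1 Introduction

Many prediction systems pair a cheap model with an expensive fallback, such as a cloud service or a human reviewer. Each abstention invokes the fallback and produces a reliable label. A prediction of the cheap model is never checked. The system must therefore keep its errors rare without seeing any of them.

Gangrade et al. [1] model this as *online selective classification with limited feedback*. They show that, for a fixed class, a budget of $R$ excess abstentions leads to about $T/R$ mistakes. The role of the class size $N$ was not settled. Their version-space algorithm makes $\tilde O(NT/R)$ mistakes, which is vacuous once $N\ge R$. Their multiplicative-weights algorithm depends on $\ln N$, but balances mistakes and excess abstentions only at $T^{2/3}$. They state the optimal dependence on $N$ as an open question [1, §3]. This paper answers it: *how many mistakes must a learner make to compete with $N$ selective classifiers when only abstentions reveal labels?*

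A related setting appears in the work of Lee, Jung, and Park [2] on conformal abstention, where feedback concerns the answers instead of the abstentions. Their *conversion lemma* bounds risk by regret, using the fact that the always-abstaining policy has no risk. Their *feedback unlocking* groups the policies that take the same action and lets one observation serve the whole group.

They combine risk and abstention into one loss with a fixed multiplier. In the present model, a loss of that form underlies the $T^{2/3}$ bound of [1]. We instead put a barrier on each classifier's remaining regret budget. The always-abstaining classifier limits how far the barrier can move, and this yields a mistake bound. The group of classifiers that abstain in a round pays for observing that round's label.

The resulting algorithm, `BarSC` (**Bar**rier weights for **S**elective **C**lassification), is minimax optimal. Table 1 compares it with the earlier bounds. For example, if $R=T^\alpha$ with $0<\alpha<1$ and $N$ is polynomial in $T$, it makes $O(T^{1-\alpha})$ mistakes, the same order as is needed for two classifiers.

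**Table 1.** Mistakes at $R$ excess abstentions. Here $L=1+\ln N$ and $\kappa=\min\{T/R,R/L\}$, and all bounds are capped at $T$.

| Result | Adversary | Mistakes | Balanced rate |
|---|---|---|---|
| VUE [1] | adaptive | $\tilde O(NT/R)$ | $\tilde O(\sqrt{NT})$ |
| Mixed-Loss-Prod [1], $R\gtrsim\sqrt{TL}$ | adaptive | $O(T^2L/R^2)$ | $O(T^{2/3}L^{1/3})$ |
| VUE-Prod [1], $R\gtrsim\sqrt{TL}$ | i.i.d. | $O\big(\frac TR\ln T\ln(NT)\big)$ | $O\big(\sqrt{T\ln T\ln(NT)}\big)$ |
| Lower bound [1] | i.i.d. | $\Omega(T/R)$ | $\Omega(\sqrt T)$ |
| **This paper** | both | $\Theta\Big(\frac TR\big(1+\frac L{\ln(2+\kappa)}\big)\Big)$ | $\Theta\Big(\sqrt{T+\frac{TL}{\ln(2+T/L)}}\Big)$ |

### 1.1 Related Work

**Online Learning with Abstention.** The model, the use of a version space with random exploration, and the two-classifier lower bound are due to [1]. Trade-offs between mistakes and total abstentions under full feedback are studied in [3, 4], and our rule of abstaining under substantial disagreement comes from that literature. Cortes et al. [5] minimize a single loss that prices abstention, with labels observed on predictions. Blanchard et al. [6] obtain tight trade-offs for adversarial injections into an i.i.d. stream. There, labels are realizable and predictions receive feedback.

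**Apple Tasting and Label-Efficient Prediction.** In apple tasting [7, 8, 9], only one of two predictions reveals the label. Helmbold, Littlestone, and Long [7] found the rate $\sqrt{T\ln N/\ln(T/\ln N)}$ for large realizable classes and oblivious adversaries. Label-efficient prediction [10, 11] limits the number of label queries and compares with experts that never abstain. Our lower bounds adapt the style of hidden-point constructions from these areas. Their realizable algorithms do not solve our problem, because labels are arbitrary wherever the comparator abstains. No observation can refute an abstention.

**Conformal Methods and Potentials.** Our analysis has parallels with the ideas of [2] described above, but uses none of its theorems. Skalse et al. [12] study conformal prediction in which a round is either a query or a prediction, and obtain $O(T^{2/3})$ regret for a single reward. Inverse-polynomial weights appear in the INF forecaster [13], and inverse-distance barriers in [14].

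## 2 Online Selective Classification Under Abstention-Only Feedback

Let $\mathcal X$ be a set of contexts, let $\mathcal Y$ be a finite set of at least two labels, and let $\bot$ denote abstention. A class $\mathcal F$ consists of functions $f:\mathcal X\to\mathcal Y\cup\{\bot\}$. As in [1], it contains the always-abstaining classifier $f_\bot$, and the horizon $T$ is known. Each round $t$ has three steps:

1. The adversary chooses $(x_t,y_t)$, possibly depending on all earlier rounds.
2. The learner sees $x_t$ and outputs $\hat y_t\in\mathcal Y\cup\{\bot\}$, possibly at random.
3. The learner sees $y_t$ if and only if $\hat y_t=\bot$.

The learner's mistakes and abstentions are

$$M_T=\sum_{t=1}^T\mathbf 1(\hat y_t\notin\{\bot,y_t\}),\qquad A_T=\sum_{t=1}^T\mathbf 1(\hat y_t=\bot).$$

Define $M_T(f)$ and $A_T(f)$ in the same way for a classifier $f$. The *abstention regret* is

$$\mathbf{Reg}_T=A_T-\min\{A_T(f):f\in\mathcal F,\ M_T(f)=0\}.$$

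**Goal.** Consider the learners that satisfy $\mathbb E\,\mathbf{Reg}_T\le R$ against every adversary. Let $M^*(\mathcal F,T,R)$ be the infimum of their worst-case $\mathbb EM_T$, and let $M^*(T,N,R)$ be its supremum over classes with $|\mathcal F|\le N$. Define $M^*_{\rm iid}$ likewise, with both requirements restricted to i.i.d. adversaries, so that $M^*_{\rm iid}\le M^*$. We seek the order of these quantities. Throughout, $N\ge2$ and

$$L=1+\ln N,\qquad m=\frac TR,\qquad \kappa=\min\Big\{m,\frac RL\Big\},\qquad \Gamma=\min\Big\{T,\ m\Big(1+\frac L{\ln(2+\kappa)}\Big)\Big\}.$$

## 3 `BarSC`: Barrier Weights for Selective Classification

We first reduce the regret constraint to the maintenance of a barrier (Section 3.1). We then bound how much weight the learner can ever delete (Section 3.2), and charge its mistakes to those deletions (Section 3.3). All proofs are in Appendix A.

### 3.1 Reduction: From Abstention Regret to a Barrier

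The learner keeps a set $V_t$ of surviving classifiers, starting from $V_1=\mathcal F$. Let $a_t$ be its probability of abstaining in round $t$. For $f\in V_t$, define

$$s_t(f)=R+\sum_{i<t}\big(\mathbf 1(f(x_i)=\bot)-a_i\big),\qquad S_t=\Big(\sum_{f\in V_t}s_t(f)^{-L}\Big)^{-1/L},\qquad v_t(f)=\Big(\frac{S_t}{s_t(f)}\Big)^L. \tag{1}$$

The *slack* $s_t(f)$ is the unspent regret budget against $f$. While the slacks are positive, $S_t$ is at most the smallest of them and $v_t$ is a probability distribution. "Mass" always refers to $v_t$.

The context $x_t$ splits $V_t$ into groups with the same output. Let $q_t$ be the mass of the abstaining group and let $u_t=1-q_t$. Set

$$z_t=\frac{q_t^2}{12}+\frac{S_t}{2T}. \tag{2}$$

At the end of the round, the learner may delete some classifiers with $f(x_t)\ne\bot$. Let $w_t$ be the deleted mass. We call a run *admissible* if every round is of one of two kinds:

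- **Regular:** $a_t=z_t/(z_t+u_t)$, with no condition on $w_t$.
- **Contested:** $a_t=1$ and $w_t\ge 2L/S_t$.

**Lemma 1 (barrier).** *Suppose $L\ge1$, $|V_1|\le e^L$, $f_\bot\in V_1$, and $16L\le R\le T$. In every admissible run, $s_t(f)>0$ for all $t\le T+1$ and $f\in V_t$. The sequence*

$$Z_t=\ln(S_t/S_1)+(t-1)/T$$

*is nondecreasing, and $S_t\ge(R/8)e^{Z_t}$. In a regular round,*

$$Z_{t+1}-Z_t\ge\frac1L\ln\frac1{1-w_t}. \tag{3}$$

### 3.2 Regret-to-Mistake Conversion

By (3), deletions push the smallest slack upward. But $f_\bot$ is never deleted, and its slack is at most $R+T$. As in the conversion lemma of [2], comparison with this one classifier gives the risk bound.

**Lemma 2 (conversion).** *Under the conditions of Lemma 1, for every $\beta\in(0,1)$,*

$$\text{(a)}\ \ \sum_t w_t\le L\ln(16m),\qquad \text{(b)}\ \ \sum_t\frac{w_tT}{S_t}\le16mL,\qquad \text{(c)}\ \sum_{t:\,1-w_t\le\beta}\frac T{S_t}\le8m\Big(1+\frac L{\ln(1/\beta)}\Big),$$

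*where all sums range over regular rounds.*

Both lemmas hold for every realization and every deletion rule. This lets us reuse them in Section 4.3.

### 3.3 The Algorithm and Its Guarantee

> **Algorithm 1: `BarSC`$(\mathcal F,T,R)$**
>
> Set $V_1=\mathcal F$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$, and compute $S_t,v_t,q_t,u_t,z_t$ from (1) and (2).
> 2. Let $y_t^\circ\in\mathcal Y$ be a label of largest mass. Let $\delta_t$ be the total mass predicting other labels in $\mathcal Y$.
> 3. If $\delta_t\ge2L/S_t$, declare the round contested and set $a_t=1$. Otherwise declare it regular and set $a_t=z_t/(z_t+u_t)$.
> 4. With probability $a_t$, abstain, observe $y_t$, and delete every $f$ with $f(x_t)\notin\{\bot,y_t\}$. Otherwise predict $y_t^\circ$ and delete nothing.

The two terms of (2) serve different rounds. When the abstaining group is heavy, the slack it gains pays for frequent observations, so errors are found quickly. When that group is light, observations are rare, but one observed error deletes almost all of the mass. The deletion increases $S_t$, and hence the later exploration rate $S_t/(2T)$. The costs of successive discoveries therefore decay geometrically.

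**Theorem 1.** *Let $|\mathcal F|\le N$ and $16L\le R\le T$. Against every adaptive adversary, Algorithm 1 satisfies $\mathbb E\,\mathbf{Reg}_T\le R$ and*

$$\mathbb EM_T\le\frac TR\,\min\Big\{64L,\ \ 16+\frac{360L}{\ln(2+\kappa)}\Big\}.$$

**Remark (logarithmically achievable rates).** If $R<16L$, a learner that never abstains has nonpositive regret and at most $T\le16TL/R$ mistakes. So regret $T^\alpha$ and $O(T^\mu\ln N)$ mistakes are attainable whenever $\alpha,\mu\in[0,1]$ and $\alpha+\mu\ge1$. This is the entire Pareto frontier identified in [1], where logarithmic dependence on $N$ against adaptive adversaries was obtained only for $\alpha+\mu/2>1$.

## 4 Optimality and Extensions

### 4.1 Results on Stochastic Environments

Matching lower bounds hold already for i.i.d. data and binary labels. Below, $\mathrm{Ldim}(\mathcal F)$ is the multiclass Littlestone dimension, with $\bot$ treated as an ordinary symbol. It is the largest depth of a complete binary tree with contexts at its nodes and distinct symbols on sibling edges, such that every root-to-leaf path agrees with a member of $\mathcal F$.

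**Proposition 1.** *Let $1\le R\le T/16$. For each integer $1\le r\le R$, there is a class $\mathcal F$ with*

$$|\mathcal F|\le\big(2+\min\{m,16R/r\}\big)^r,\qquad \mathrm{Ldim}(\mathcal F)\le r+1,\qquad M^*_{\rm iid}(\mathcal F,T,R)\ge rm/64.$$

*There is also a class of size two with $M^*_{\rm iid}(\mathcal F,T,R)\ge m/32$.*

The last assertion recovers the lower bound of [1]. Optimizing over $r$ gives our main result.

**Theorem 2 (minimax rate).** *There are universal constants $c,C>0$ such that, for all $N\ge2$ and $1\le R\le T/16$,*

$$c\,\Gamma\le M^*_{\rm iid}(T,N,R)\le M^*(T,N,R)\le C\,\Gamma.$$

*The last inequality holds for all $1\le R\le T$. If $T\ge512L$, the minimax value of $\max\{\mathbb EM_T,\mathbb E\,\mathbf{Reg}_T\}$ over classes of size at most $N$ is*

$$\Theta\Big(\sqrt{T+TL/\ln(2+T/L)}\Big)$$

*for both kinds of adversary.*

In the worst case over classes, adaptivity thus costs only a constant factor.

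### 4.2 Results on Infinite Classes

**Corollary 1.** *Fix $K=|\mathcal Y|$ and $\varepsilon\in(0,1/2]$.*

1. *If $\mathrm{Ldim}(\mathcal F)=d\in[1,T]$ and $(T/d)^\varepsilon\le R/d\le(T/d)^{1-\varepsilon}$, then $M^*(\mathcal F,T,R)=O_{K,\varepsilon}(dT/R)$. In particular, expected mistakes and regret can both be $O_K(\sqrt{dT})$.*
2. *For every integer $d$ with $1\le d\le R\le T/16$, some class of dimension at most $d$ has $M^*_{\rm iid}(\mathcal F,T,R)=\Omega(dT/R)$.*
3. *If $\mathrm{Ldim}(\mathcal F)=\infty$, some adversary forces $\mathbb E\,\mathbf{Reg}_T+2\,\mathbb EM_T\ge T/2$ for every learner.*

Hence sublinear mistakes and sublinear regret are simultaneously attainable exactly when the Littlestone dimension is finite.

### 4.3 Results on Imperfect Comparators

For an integer $k\ge1$, let $\mathbf{Reg}^k_T=A_T-\min\{A_T(f):f\in\mathcal F,\ M_T(f)\le k\}$.

**Theorem 3.** *Let $|\mathcal F|\le N$ and $1\le R\le T$. Given $k$, some learner satisfies, against every adaptive adversary,*

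$$\mathbb E\,\mathbf{Reg}^k_T\le R,\qquad \mathbb EM_T=O\big(k\ln(2m)+m\ln(2Nm)\big).$$

*Conversely, let $k\le R\le T/16$ and $N\ge3$. For some class of size at most $N$, every learner with this regret guarantee has worst-case*

$$\mathbb EM_T\ge\frac k{32}\min\big\{N-2,\ \lfloor\log_4(m/3)\rfloor\big\},$$

*even if it sees every label.*

So the logarithm multiplying $k$ cannot be removed in general.

## 5 Conclusion

We determined the minimax trade-off between mistakes and excess abstentions when only abstentions reveal labels, up to universal constants in $T$, $N$, and $R$. This settles the question of [1] on the dependence on the class size. The proof shares with [2] the principle that the always-abstaining policy turns regret control into risk control, and applies it to a barrier on the regret budget.

**Limitation.** The mistake and regret guarantees are in expectation, as in the formulation of [1], and the lower bounds concern worst-case classes. The algorithm enumerates the class in every round. We do not show that the term $m\ln(2Nm)$ in Theorem 3 is optimal.

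## Appendix A: Proofs

### A.1 A Proof of Lemma 1

We use induction on $t$. Initially all slacks equal $R$, so $Z_1=0$ and $S_1=R|V_1|^{-1/L}\ge R/e$. Suppose the slacks at time $t\le T+1$ are positive and $Z_t\ge0$. Then

$$S_t=S_1e^{Z_t-(t-1)/T}\ge(R/8)e^{Z_t}\ge2L.$$

Now let $t\le T$. Each slack is at least $S_t\ge2$ and falls by at most one, so it remains positive at time $t+1$. Since $f_\bot$ is never deleted, $V_{t+1}\neq\emptyset$ and $w_t<1$. It remains to bound $Z_{t+1}-Z_t$. We drop the index $t$.

**First step: individual terms.** If $f$ predicts a label, its slack falls by $a$. By Bernoulli's inequality and $L/S\le1/2$, its term $s(f)^{-L}$ is multiplied by

$$\Big(1-\frac a{s(f)}\Big)^{-L}\le\Big(1-\frac{La}S\Big)^{-1}\le1+\frac{2La}S.$$

If $f$ abstains, its slack rises by $1-a$, and its term is multiplied by

$$\Big(1+\frac{1-a}{s(f)}\Big)^{-L}\le\Big(1+\frac{L(1-a)}{s(f)}\Big)^{-1}\le1-\frac{L(1-a)}{2s(f)}.$$

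**Second step: the abstaining group.** By (1), $S/s(f)=v(f)^{1/L}$. The group has at most $e^L$ members, so convexity and $L\ge1$ give

$$\sum_{f\text{ abstains}}\frac{v(f)}{s(f)}=\frac1S\sum_{f\text{ abstains}}v(f)^{1+1/L}\ge\frac{q^{1+1/L}}{eS}\ge\frac{q^2}{3S}.$$

The predicting classifiers that survive have mass $u-w\le u(1-w)$. Summing over $V_{t+1}$,

$$\Big(\frac{S_t}{S_{t+1}}\Big)^L\le1-w+\frac LS\Big(2au(1-w)-\frac{(1-a)q^2}6\Big). \tag{4}$$

**Third step: the two kinds of round.** In a contested round, the right side of (4) is at most $(1-w)(1+2L/S)\le1$. Hence $Z_{t+1}\ge Z_t$.

In a regular round,

$$2au=2(1-a)z\le\frac{(1-a)q^2}6+\frac ST.$$

The right side of (4) is therefore at most $(1-w)(1+L/T)\le(1-w)e^{L/T}$. Taking logarithms gives (3) and completes the induction. ∎

### A.2 A Proof of Lemma 2

**(a)** Since $f_\bot$ survives,

$$(R/8)e^{Z_{T+1}}\le S_{T+1}\le s_{T+1}(f_\bot)\le2T.$$

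Thus $Z_{T+1}\le\ln(16m)$. By (3), $w_t\le L(Z_{t+1}-Z_t)$ in regular rounds. Summing, and using that $Z_t$ never decreases, proves (a).

**(b)** Lemma 1 gives $T/S_t\le8me^{-Z_t}$. In a regular round,

$$e^{-Z_t}-e^{-Z_{t+1}}\ge e^{-Z_t}\big(1-e^{-w_t/L}\big)\ge\frac{w_te^{-Z_t}}{2L},$$

because $1-e^{-x}\ge x/2$ on $[0,1]$. The left sides sum to at most one, which proves (b).

**(c)** Let $\Delta=\ln(1/\beta)/L$. Each round in the sum increases $Z_t$ by at least $\Delta$, so the $j$-th such round has $T/S_t\le8me^{-(j-1)\Delta}$. The sum is at most $8m/(1-e^{-\Delta})\le8m(1+1/\Delta)$. ∎

### A.3 A Proof of Theorem 1

In a contested round, the true label has no more mass than $y_t^\circ$, so $w_t\ge\delta_t\ge2L/S_t$. Every run of Algorithm 1 is therefore admissible.

**Regret.** An error-free classifier $f$ is never deleted. Lemma 1 gives $s_{T+1}(f)>0$, that is, $\sum_ta_t<A_T(f)+R$. This holds in every realization, simultaneously for all error-free $f$. Since $\mathbb EA_T=\mathbb E\sum_ta_t$, we obtain $\mathbb E\,\mathbf{Reg}_T\le R$.

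**From mistakes to observed errors.** Let $\mathcal C$ be the set of regular rounds in which $y_t^\circ\ne y_t$ and the learner abstains. Condition on the past and on $(x_t,y_t)$. A mistake is possible only if the round is regular and $y_t^\circ\ne y_t$. In that case its probability is $1-a_t=a_tu_t/z_t$, while $t\in\mathcal C$ has probability $a_t$. Hence

$$\mathbb EM_T=\mathbb E\sum_{t\in\mathcal C}\frac{u_t}{z_t}. \tag{5}$$

For $t\in\mathcal C$, the mass of the true label is at most $u_t/2$. It is also at most $\delta_t<2L/S_t\le16L/R$. All other predicting mass is deleted, so

$$u_t\le2w_t,\qquad 1-w_t\le q_t+16L/R. \tag{6}$$

We now bound the sum in (5) in every realization.

**The first bound.** By (2) and (6), $u_t/z_t\le4w_tT/S_t$. Lemma 2(b) bounds the sum by $64mL$.

**The second bound.** If $\kappa<256$, it follows from the first, since $64\ln258<360$. Assume $\kappa\ge256$, and split $\mathcal C$ according to $q_t$.

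If $q_t>m^{-1/4}$, then $u_t/z_t\le24w_t/q_t^2\le24\sqrt m\,w_t$. By Lemma 2(a), these rounds contribute at most

$$24\sqrt m\,L\ln(16m)\le\frac{70\,mL}{\ln m}\le\frac{70\,mL}{\ln\kappa}.$$

The first inequality holds because $24\ln(16m)\ln m/\sqrt m$ is below $70$ at $m=256$ and decreases afterwards.

If $q_t\le m^{-1/4}$, then (6) gives

$$1-w_t\le\kappa^{-1/4}+16/\kappa\le2\kappa^{-1/4}\le\kappa^{-1/8}.$$

Also $u_t/z_t\le2T/S_t$. By Lemma 2(c) with $\beta=\kappa^{-1/8}$, these rounds contribute at most $16m(1+8L/\ln\kappa)$.

The total is at most $m(16+198L/\ln\kappa)\le m\big(16+360L/\ln(2+\kappa)\big)$. ∎

### A.4 A Proof of Proposition 1

Let $\mathcal X=[r]\times[n]$, viewed as $r$ blocks of $n$ cells, and name two of the labels $0$ and $1$. Fix $\gamma\in(0,1]$. For $j\in\{0,1,\dots,n\}^r$, call the cells $(i,j_i)$ with $j_i\ne0$ *marked*.

Under the distribution $P_j$, the context is uniform. The label is $0$ with probability $\gamma$ on a marked cell, and is $1$ in all other cases. Let $\mathcal J$ be the set of $j$ with at least one zero coordinate.

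**Lemma 3.** *Suppose $0<B\le T/8$ and $\gamma\le rn/(8B)$. If a learner has $\mathbb E_jA_T\le B$ for all $j\in\mathcal J$, then $\max_j\mathbb E_jM_T\ge\gamma T/(4n)$, where the maximum is over all $j$.*

*Proof.* Draw the coordinates of $j$ independently. Each is $0$ with probability $1/2$ and takes each other value with probability $1/(2n)$.

Fix a block $i$. Let $M^i$ and $A^i$ count the mistakes and abstentions in it. Write $\mathbb E^c$ and $\mathbb P^c$ for conditioning on $j_i=c$. Let $O_t(c)$ be the number of abstentions on cell $(i,c)$ before round $t$.

Consider the learner's view up to and including its output in round $t$, but excluding $y_t$. If this view is possible under $j_i=0$, its probability under $j_i=c\ne0$ is $(1-\gamma)^{O_t(c)}$ times its probability under $j_i=0$. Under $j_i=c$, predicting $1$ on $(i,c)$ is a mistake with conditional probability $\gamma$. Therefore

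$$\begin{aligned}\mathbb E^cM^i&\ge\gamma\sum_t\mathbb E^0\Big[\mathbf 1\big(x_t=(i,c),\,\hat y_t=1\big)(1-\gamma)^{O_t(c)}\Big]\\&\ge\gamma\sum_t\Big(\mathbb P^0\big(x_t=(i,c),\,\hat y_t=1\big)-\frac\gamma{rn}\,\mathbb E^0O_t(c)\Big).\end{aligned}$$

The second line uses $(1-\gamma)^o\ge1-\gamma o$ and the independence of $x_t$ from the past.

Under $j_i=0$, every round in block $i$ is a prediction of $1$, an abstention, or a mistake. Also $\sum_cO_t(c)\le A^i$. Summing over $c\in[n]$ gives

$$\sum_{c=1}^n\mathbb E^cM^i\ge\gamma\Big(\frac Tr-\mathbb E^0M^i-\Big(1+\frac{\gamma T}{rn}\Big)\mathbb E^0A^i\Big).$$

Since $\gamma/n\le1$, it follows that

$$\mathbb EM^i=\frac12\,\mathbb E^0M^i+\frac1{2n}\sum_{c=1}^n\mathbb E^cM^i\ge\frac\gamma{2n}\Big(\frac Tr-\Big(1+\frac{\gamma T}{rn}\Big)\mathbb E[A^i\mid j_i=0]\Big).$$

Finally,

$$\sum_i\mathbb E[A^i\mid j_i=0]=2\,\mathbb E\sum_iA^i\,\mathbf 1(j_i=0)\le2\,\mathbb E\big[A_T\mathbf 1(j\in\mathcal J)\big]\le2B.$$

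Summing over the blocks yields

$$\mathbb EM_T\ge\frac\gamma{2n}\Big(T-2B-\frac{2B\gamma T}{rn}\Big)\ge\frac{\gamma T}{4n}.\qquad∎$$

We take $\mathcal F=\{f_j:j\in\mathcal J\}\cup\{f_\bot\}$, where $f_j$ predicts $1$ on every unmarked cell. Its behavior on marked cells depends on the case.

**Case $r\lceil m\rceil\le16R$.** Set $n=\lceil m\rceil$ and $\gamma=rn/(16R)$, and let $f_j$ abstain on marked cells. Under $P_j$, this classifier is error-free and abstains at most $T/n\le R$ times in expectation. A learner with expected regret at most $R$ thus satisfies Lemma 3 with $B=2R$. Its worst-case expected number of mistakes is at least $\gamma T/(4n)=rm/64$.

**Case $r\lceil m\rceil>16R$.** Set $n=\lceil8R/r\rceil\le9R/r$ and $\gamma=1$, and let $f_j$ predict $0$ on marked cells. Under $P_j$, this classifier neither errs nor abstains. Lemma 3 with $B=R$ gives at least $T/(4n)\ge rm/36$ expected mistakes.

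**Size and dimension.** In both cases $n\le\min\{\lceil m\rceil,16R/r\}$ and $|\mathcal F|\le(n+1)^r$, which gives the size bound.

For the dimension, consider guessing the outputs of an unknown $f\in\mathcal F$ online with full feedback. Guess $1$ on new cells and repeat the known value on old cells. After $r+1$ errors, $f$ must be $f_\bot$, so guess $\bot$ from then on. This makes at most $r+1$ errors. A shattered tree of depth $d$ forces $d$ errors on any deterministic rule, so $\mathrm{Ldim}(\mathcal F)\le r+1$.

**Two classifiers.** Take $r=n=1$, so that $\mathcal F$ consists of $f_\bot$ and the constant $1$. Lemma 3 with $B=R$ and $\gamma=1/(8R)$ gives $m/32$. ∎

### A.5 A Proof of Theorem 2

**Upper bound.** For $R\ge16L$, use Theorem 1 and $M_T\le T$. For $R<16L$, we have $\kappa<16$ and $\Gamma\ge T/(16\ln18)$, so never abstaining suffices.

**Lower bound.** Let

$$r=\Big\lfloor\min\Big\{R,\ \frac L{48\ln(2+\kappa)}\Big\}\Big\rfloor.$$

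Suppose $r\ge1$. Then $r\le L/32$, so $L\ge32$, and

$$2+\min\{m,16R/r\}\le(16L/r)(2+\kappa).$$

The function $x\ln(16L/x)$ increases on $(0,L/32]$. The class in Proposition 1 therefore satisfies

$$\ln|\mathcal F|\le r\ln(2+\kappa)+r\ln\frac{16L}r\le\frac L{48}+\frac{L\ln512}{32}\le L-1=\ln N.$$

If $r=0$, use the class of size two. In both cases,

$$M^*_{\rm iid}(T,N,R)\ge\frac{m\max\{1,r\}}{64}\ge c\,\Gamma,$$

where we used $mR=T$.

**Balanced rate.** Put $\tau=T/L\ge512$, $D=1+L/\ln(2+\tau)$, and $R=\sqrt{TD}$. Since $D\le2L$, we have $1\le R\le T/16$. Moreover,

$$m\ge\sqrt{\tau/2},\qquad R/L\ge\sqrt{\tau/\ln(2+\tau)},\qquad\kappa^2\le mR/L=\tau.$$

Thus $\ln(2+\kappa)=\Theta(\ln(2+\tau))$ and $\Gamma=\Theta(mD)=\Theta(R)$. The upper bound gives a learner for which both quantities are $O(R)$. By the lower bound, on some class every learner has worst-case expected regret above $R$ or worst-case expected mistakes $\Omega(R)$. ∎

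### A.6 A Proof of Corollary 1

**Part 1.** We use the expert construction of [15, 16]. The multiclass Standard Optimal Algorithm is deterministic and makes at most $d$ errors on any sequence $(x_t,f(x_t))_t$ with $f\in\mathcal F$ [16].

An expert is specified by at most $d$ rounds and a symbol in $\mathcal Y\cup\{\bot\}$ for each. It outputs these symbols in these rounds, and otherwise follows that algorithm, feeding its own outputs back as the true values. If its outputs become inconsistent with $\mathcal F$, it abstains thereafter. For every context sequence and every $f\in\mathcal F$, the expert that corrects exactly the algorithm's errors on $f$ agrees with $f$ in all rounds.

There are at most $\sum_{i\le d}\binom Ti(K+1)^i\le(e(K+1)T/d)^d$ experts. Each is a function of the prefix $(x_1,\dots,x_t)$, which we may regard as the context. Add $f_\bot$ and apply Theorem 2 to this finite class. Regret against it is at least regret against $\mathcal F$.

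With $\tau=T/d$, we may take $L=O_K(d\ln(e\tau))$. The assumption on $R$ gives $m\ge\tau^\varepsilon$ and $R/L=\Omega_K(\tau^\varepsilon/\ln(e\tau))$. Hence $\ln(2+\kappa)=\Omega_{K,\varepsilon}(\ln(e\tau))$, and $\Gamma=O_{K,\varepsilon}(dm)$.

**Part 2.** Apply Proposition 1 with $r=d-1$ if $d\ge2$. If $d=1$, use the class of size two.

**Part 3.** Follow a uniformly random path in a shattered tree of depth $T$. If the chosen edge carries a label, let $y_t$ be that label. If it carries $\bot$, let $y_t$ be a fixed label different from the one on its sibling.

A classifier realizing the path is error-free and abstains at most $T/2$ times in expectation. Given the past and $x_t$, the label is uniform on two values, so any prediction is wrong with probability at least $1/2$. Thus $\mathbb EA_T+2\,\mathbb EM_T\ge T$, which proves the claim. ∎

### A.7 A Proof of Theorem 3

**The learner.** Let $b=\lceil2\ln(2Nm)\rceil$ and replace each classifier by $2^b$ copies. Use (1) and (2) with $R'=R/2$ and $L'=L+b\le2b$ in place of $R$ and $L$. There are at most $e^{L'}$ copies in total.

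If $R'<16L'$, never abstain. This costs at most $T\le32mL'$ mistakes and has nonpositive regret.

Otherwise make every round regular, and predict $y_t^\circ$ when not abstaining. Set

$$h_t=\min\Big\{\frac{S_t}{4T},\ \frac b{6k}\Big\}.$$

Since $S_t\le2T$, we have $1/12\le z_t+u_t\le2$, and so $a_t\ge z_t/2\ge h_t$. After abstaining, *audit* the round with probability $h_t/a_t$. In an audit, every wrong classifier loses half of its remaining copies, rounded up. No other deletions occur. The run is admissible, and round $t$ is audited with conditional probability $h_t$.

**Mistakes.** Suppose $y_t^\circ\ne y_t$. A mistake has probability $u_t/(z_t+u_t)\le12u_t$. The wrong classifiers have mass at least $u_t/2$, and all copies of a classifier have the same weight. An audit therefore deletes mass $w_t\ge u_t/4$. By Lemma 2(a) and (b), with $2m$ in place of $m$,

$$\mathbb EM_T\le48\,\mathbb E\sum_t\frac{w_t}{h_t}\le48\,\mathbb E\sum_tw_t\Big(\frac{4T}{S_t}+\frac{6k}b\Big)\le48\Big(128\,mL'+\frac{6kL'}b\ln(32m)\Big).$$

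This has the claimed order, because $L'\le2b$.

**Regret.** A classifier $f$ loses its last copy only after $b+1$ audited errors. Let $H$ count the audits among its first $k$ errors. The adversary fixes $(x_t,y_t)$ before the learner's coins are tossed, so each of these errors is audited with conditional probability at most $b/(6k)$. Hence

$$\mathbb E\,2^H\le\Big(1+\frac b{6k}\Big)^k\le e^{b/6},\qquad\mathbb P(H>b)\le e^{b/6}2^{-b}\le e^{-b/2}\le\frac1{2Nm}.$$

By a union bound, with probability at least $1-1/(2m)$, every $f$ with $M_T(f)\le k$ keeps a copy. On this event, Lemma 1 gives $\sum_ta_t\le A_T(f)+R/2$ for all such $f$. Therefore $\mathbb E\,\mathbf{Reg}^k_T\le R/2+T/(2m)=R$.

**Lower bound.** Let $J=\min\{N-2,\lfloor\log_4(m/3)\rfloor\}$ and $\mathcal X=\{0,\dots,J\}$. For $0\le i\le J$, let $f_i$ predict $1$ on contexts $0$ and $i$ and abstain elsewhere. Together with $f_\bot$, these are at most $N$ classifiers.

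For $i\in[J]$, phase $i$ presents context $i$ for $n_i=4^i\lceil R\rceil$ rounds. Its labels are independent, equal to $0$ with probability $k/(8n_i)$ and to $1$ otherwise. The total length of the phases is at most $\frac83\,4^JR\le T$. Let $\sigma_i$ be the random stream that runs phases $1,\dots,i$ and then repeats the example $(0,1)$.

On $\sigma_i$, the classifier $f_0$ is error-free and abstains exactly during the phases. By Markov's inequality, $f_i$ makes at most $k$ mistakes with probability at least $7/8$, and it abstains $n_i$ fewer times than $f_0$. The regret guarantee thus forces at least $7n_i/8-R$ expected predictions during phases $1,\dots,i$.

The earlier phases have total length at most $n_i/3$, and $R\le n_i/4$. So at least $n_i/4$ expected predictions fall in phase $i$. Each is wrong with conditional probability at least $k/(8n_i)$, which gives at least $k/32$ expected mistakes in that phase.

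The interaction through phase $i$ has the same law under $\sigma_i$ and $\sigma_J$. Summing over the phases of $\sigma_J$ gives $\mathbb EM_T\ge kJ/32$. No step used the restriction on feedback. ∎
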